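\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Real}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Neff}{N_{\mathrm{eff}}}
\newcommand{\hdelta}{\widehat\delta}
\newcommand{\homega}{\widehat\omega}
\newcommand{\hc}{\widehat c_\alpha}
\newcommand{\eps}{\epsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Why Does the Multiplier Band Cover?\\
  A Short Proof by Moving the Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
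Simultaneous intervals for local contrasts between two populations of
persistence diagrams can be calibrated with Gaussian multipliers.
For $\ell$ contrasts, $N$ diagrams and $B$ bootstrap draws,
\citet{Bagchi2026} bound the coverage error by
$C(\log^7(2\ell N)/N)^{1/6}+1/(B+1)$. Their proof imports a
high-dimensional central limit theorem and a Gaussian comparison
inequality, both of which rest on Nazarov's inequality. We prove the
full theorem, with an explicit $C$, without invoking any of these results.
The main step concerns the logistic approximation to the indicator of an
orthant. Replacing one bounded summand by a Gaussian vector with nearly the
same covariance changes its expectation by no more than a small, fixed
translation of the thresholds does. The translations add, so one pass
through the summands compares the statistic directly with its bootstrap
law. One integration by parts then bounds the cost of the total
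translation. The argument uses no interpolation, no truncation, no
recursive inequality, and no anti-concentration for non-Gaussian sums.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A simultaneous band is a family of intervals that cover all their targets
with a prescribed probability. \citet{Bagchi2026} use such a band to
locate differences between two populations of persistence diagrams. Their
Theorem~1 bounds its coverage error, and their guarantees for error
control and detection depend on that bound. They derive it from the
Gaussian and bootstrap approximations of \citet{CCK2017}, which contain
most of the difficulty.

Approximations of this kind begin with \citet{CCK2013}. Better logarithmic
factors were obtained by \citet{DengZhang2020} and \citet{Koike2021}, and a
better power of the sample size by \citet{CCKK2022}. The rate $N^{-1/2}$,
up to logarithms, is now known for arbitrary correlations
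\citep{LopesMasini2026,CCKK2026,HeCheng2026}. Our aim is a short and
complete proof of the coverage theorem at its stated rate.

The natural approach is to smooth the coverage event and replace the
summands by Gaussian ones, one at a time \citep{Lindeberg1922}. Uniform
bounds on the derivatives of the smoothed indicator give only $N^{-1/8}$.
One can do better because the derivatives are small away from the boundary
of the event. This seems to require a bound on the probability that each
partly replaced sum lies near the boundary. We avoid that bound by
comparing each Taylor error with the effect of translating the boundary.
The two are small in the same places, so they can be compared point by
point.

\paragraph{This paper.}
We prove the coverage theorem under its original hypotheses
(Theorem~\ref{thm:band}). The proof has three parts.
\begin{enumerate}[label=(\roman*),nosep]
\item \emph{A replacement costs a translation} (Lemma~\ref{lem:swap}):
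  exchanging a summand of size $\eps$ for a Gaussian one is compensated by
  moving all thresholds by $20\eps^3$, whatever the other summands are.
  The two covariances may differ by order $\eps^3$.
\item \emph{The translations are paid for once} (Lemma~\ref{lem:slope},
  Proposition~\ref{prop:compare}): their sum is converted into a
  probability after the last replacement, under a Gaussian law.
\item \emph{The Gaussian law is the bootstrap law}
  (Appendix~\ref{app:band}): sample covariances meet the tolerance in (i).
  Gaussian approximation and covariance comparison therefore take a
  single step.
\end{enumerate}
To our knowledge, step (i) is new. Its closest relative is the entropy
correction of \citet{HeCheng2026}. Section~\ref{sec:comparison} compares
the available proofs and credits the other ingredients.

\section{Local contrasts and their band}
\label{sec:setup}

\paragraph{Responses and sampling.}
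We keep the notation of \citet{Bagchi2026}. A landmark family $\nu$ assigns
to each persistence diagram $D$ a vector $\Phi(D)\in\Real^\ell$ of weighted
local point counts. Boundedness is the only property of $\Phi$ that we use.
Let $X_1,\dots,X_m\sim P$ and $Y_1,\dots,Y_{m'}\sim Q$ be mutually
independent diagrams. Denote the means of $U_i=\Phi(X_i)$ and
$V_j=\Phi(Y_j)$ by $\mu_P,\mu_Q$ and their covariances by
$\Sigma_P,\Sigma_Q$. The vector of contrasts $\delta=\mu_P-\mu_Q$ is
estimated by $\hdelta=\bar U-\bar V$. With $N=m+m'$ and $\Neff=mm'/N$, set
\[
  S=\sqrt{\Neff}\,(\hdelta-\delta),\qquad
  \Gamma=\Cov(S)=\frac{m'}N\Sigma_P+\frac mN\Sigma_Q,\qquad
  \omega_k=\sqrt{\Gamma_{kk}}.
\]

\begin{assumption}[Fixed family and scales]\label{ass:fixed}
The family $\nu$ and the normalizing factors
$\homega_1,\dots,\homega_\ell>0$ are either deterministic or determined by
a pilot sample independent of the $X_i$ and $Y_j$. In the second case we
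condition on the pilot throughout.
\end{assumption}

\paragraph{The multiplier band.}
One bootstrap draw takes standard normal variables $e_i,e'_j$, independent
of each other and of the data, and forms
\[
  S^*=\sqrt{\Neff}\,\Bigl\{\frac1m\sum_{i=1}^m e_i(U_i-\bar U)
      -\frac1{m'}\sum_{j=1}^{m'}e'_j(V_j-\bar V)\Bigr\},\qquad
  T^*=\max_{k\le\ell}\frac{|S^*_k|}{\homega_k}.
\]
Given the data, $S^*$ is centered Gaussian with covariance
$\widehat\Gamma=\frac{m'}N\widehat\Sigma_P+\frac mN\widehat\Sigma_Q$, where
the sample covariances have divisors $m$ and $m'$. Among $B$ such draws of
$T^*$, let $\hc$ be the order statistic of rank
$J=\lceil B(1-\alpha)\rceil$. The band consists of the intervals
$\mathcal C_k=[\hdelta_k\pm\hc\,\homega_k/\sqrt{\Neff}]$. It covers every
contrast exactly when
\[
  T:=\max_{k\le\ell}\frac{|S_k|}{\homega_k}\le\hc .
\]

\paragraph{A smooth orthant.}
Inequalities between vectors are coordinatewise, and $x+t$ means that the
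scalar $t$ is added to every coordinate of $x$. The largest absolute entry
of a matrix $M$ is $\|M\|_{\max}$. On $\Real^d$, define
\[
  f(x)=\frac1{1+\sum_{k=1}^d e^{x_k}},\qquad
  p_k(x)=e^{x_k}f(x),\qquad h=f(1-f).
\]
The function $f$ is a smooth substitute for $\mathbf 1\{x\le0\}$. Direct
calculation gives
\begin{equation}\label{eq:rules}
  \sum_kp_k=1-f,\qquad \partial_kf=-fp_k,\qquad
  \partial_jp_k=p_k(\mathbf 1\{j=k\}-p_j),\qquad
  \frac{d}{dt}f(x+t)=-h(x+t).
\end{equation}

\section{Theory}
\label{sec:theory}

\begin{theorem}[Simultaneous band]\label{thm:band}
Under Assumption~\ref{ass:fixed}, let $|\Phi_k(D)|\le B_\nu$ and
$\omega_k\ge\sigma_{\min}>0$ for all $D$ and $k$, and let
$\lambda_0\le m/N\le1-\lambda_0$, where $0<\lambda_0\le1/2$. Then for every
$0<\alpha<1$ and every integer $B\ge1$,
\[
  \Bigl|\Prob\{\delta_k\in\mathcal C_k\ \forall k\}-(1-\alpha)\Bigr|
  \le\frac{200\,B_\nu}{\sigma_{\min}\sqrt{\lambda_0}}
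  \Bigl(\frac{\log^7(2\ell N)}N\Bigr)^{1/6}+\frac1{B+1}.
\]
Here $\Prob$ accounts for both the samples and the multipliers. The bound
also holds for the band calibrated on any nonempty set of coordinates
chosen independently of the samples.
\end{theorem}

This is Theorem~1 of \citet{Bagchi2026} with the constant made explicit.
In particular, $\Gamma$ may be singular, and the constant does not involve
$\alpha$, $B$ or the $\homega_k$. Appendix~\ref{app:band} deduces the
theorem from the following comparison, in which the covariances need only
agree approximately.

\begin{proposition}[Direct comparison]\label{prop:compare}
Let $N\ge2$ and $H=\log(dN)$, and suppose that $\eps=(H/N)^{1/3}\le1/20$.
Let $\xi_1,\dots,\xi_N$ be independent centered vectors in $\Real^d$ with
sum $\Xi$. Let $\eta_1,\dots,\eta_N$ be independent centered Gaussian
vectors in $\Real^d$ with sum $G$. Suppose that, for some $a,\sigma>0$ and
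all $i,k$,
\[
  \|\xi_i\|_\infty\le a,\qquad \Var\eta_{ik}\le a^2,\qquad
  \|\Cov\xi_i-\Cov\eta_i\|_{\max}\le2a^2\eps,\qquad \Var G_k\ge\sigma^2.
\]
Then
\[
  \sup_{y\in\Real^d}\bigl|\Prob(\Xi\le y)-\Prob(G\le y)\bigr|
  \le\frac{60\,a\sqrt N}{\sigma}\Bigl(\frac{H^7}N\Bigr)^{1/6}+\frac2N .
\]
\end{proposition}

Appendix~\ref{app:compare} obtains this from two lemmas. The first carries
the main idea.

\begin{lemma}[A replacement costs a translation]\label{lem:swap}
Let $0<\eps\le1/20$ and $\tau=20\eps^3$. Let $u$ and $v$ be centered random
vectors in $\Real^d$, with $v$ Gaussian, such that
\[
  \|u\|_\infty\le\eps,\qquad \max_k\Var v_k\le\eps^2,\qquad
  \|\Cov u-\Cov v\|_{\max}\le2\eps^3.
\]
Then for every $x\in\Real^d$,
\[
  \E f(x+v+\tau)\le\E f(x+u)\le\E f(x+v-\tau).
\]
\end{lemma}

The conclusion has no additive error, and $\tau$ depends on neither $x$ nor
$d$. We can therefore substitute for $x$ the sum of the other summands
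without knowing anything about its law. The second lemma bounds the cost of
a translation.

\begin{lemma}[The price of a translation]\label{lem:slope}
Let $G$ be a centered Gaussian vector in $\Real^d$ whose coordinates all
have standard deviation $s>0$. Then for every $x\in\Real^d$,
\[
  \E h(x+G)\le\frac{\sqrt{2\log(d+1)}}s .
\]
\end{lemma}

Appendices~\ref{app:swap} and~\ref{app:slope} prove the lemmas. Together
they explain the rate. The $N$ replacements move the thresholds by order
$N\eps^3$, and passing between $f$ and the indicator moves them by $H$. Our
choice of $\eps$ balances the two. At that scale the Gaussian sum has
standard deviations of order $\eps\sqrt N$. The total translation thus
costs a probability of order $H^{3/2}/(\eps\sqrt N)=(H^7/N)^{1/6}$.

\section{Comparison with earlier proofs}
\label{sec:comparison}

\paragraph{What is removed.}
Earlier arguments get past the rate $N^{-1/8}$ in several ways. One is a
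recursive inequality, which bounds the probability near the boundary by the
approximation error that is being estimated
\citep{CCK2017,KMB2021,CCKK2022,LopesMasini2026}. In \citet{CCK2017} it is
combined with Slepian--Stein interpolation and truncation. A second is to
prove anti-concentration directly for non-Gaussian sums
\citep{AronowLopatto2026,CCKK2026,HeCheng2026}. A third is to expand to
fourth order. For this, \citet{Koike2021} uses auxiliary multipliers,
randomized replacement and Stein kernels, while
\citet[Theorem~2(ii)]{CCKK2026} use Slepian interpolation, exchanges with
independent copies and Bennett's inequality. A fourth draws smoothness from
the Gaussian summands already inserted; \citet{KR2020} do so for
nonsingular covariances.

Many of these papers prove more than Theorem~\ref{thm:band} needs. For that
theorem, each of the four devices can be replaced by Step~3 of
Appendix~\ref{app:swap}, a pointwise lower bound on a first derivative. The
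expansion stops at third order, the summands are replaced in their given
order, and no separate Gaussian comparison is required.

\paragraph{What is borrowed.}
The function $f$ is the logistic approximation used by \citet{CCKK2026},
who trace it to \citet{McFadden1989} and note its use by Gao and Zhang.
\citet{HeCheng2026} exploit the log-concavity of the functions
$-\partial_kf$. They also absorb a Taylor error by perturbing the test
function, with one sign for each direction of the comparison. Their
perturbation is an implicitly defined entropy correction along an
interpolation path, and it yields the optimal rate. Ours is a constant
translation. Stability of smooth-maximum derivatives under small
displacements goes back to \citet{CCK2013}. Comparisons that allow unequal
covariances, including direct comparison with a bootstrap law, appear in
\citet{DengZhang2020} and \citet{Koike2021}.

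Lemma~\ref{lem:slope} is a smoothed form of the inequality of
\citet{Nazarov2003}, and we claim no novelty for it. Its proof is the
softmax integration by parts familiar from \citet{Chatterjee2005}. A
related proof of anti-concentration appears in the preprint
\citet{Intrinsic2026}. The use of Hoeffding's inequality for the sample
covariances follows \citet{Bagchi2026}. The treatment of finitely many
draws through uniform order statistics is classical; compare
\citet{Hall1986}.

\section{Discussion}
\label{sec:discussion}

The coverage theorem follows from a third-order Taylor expansion, one
Gaussian integration by parts and Hoeffding's inequality. The saving comes
from measuring replacement errors as displacements of the thresholds and
converting them to a probability only at the end. The proof applies to any
two independent samples of bounded vectors that satisfy the variance and
allocation conditions.

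The argument does not recover the sharper rates cited in
Section~\ref{sec:intro}. We chose the numerical constants to be easy to
check, and the resulting bound is not informative at the sample sizes
simulated by \citet{Bagchi2026}.

\section*{AI Use Statement}
This paper, including its proofs, was written by Claude (Anthropic). The
proofs have not been checked by a proof assistant.

\appendix

\section{Proofs of the main results}
\label{app:proofs}

We prove the statements in the order in which they appear. Besides calculus
and elementary probability, we use two textbook facts.
\begin{itemize}[nosep]
\item \emph{Hoeffding's inequality} \citep{Hoeffding1963}. The average of
  $n$ independent variables with values in $[-1,1]$ differs from its mean
  by more than $\eps$ with probability at most $2e^{-n\eps^2/2}$.
\item \emph{Gaussian integration by parts.} If $G$ is a centered Gaussian
  vector, possibly degenerate, and $\phi$ is smooth and bounded with
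  bounded gradient, then
  $\E\,G_k\phi(G)=\sum_j\Cov(G_j,G_k)\,\E\,\partial_j\phi(G)$.
\end{itemize}

\subsection{Coverage of the band: proof of Theorem~\ref{thm:band}}
\label{app:band}

\begin{proof}
A subset of coordinates inherits the hypotheses, and the bound increases
with $\ell$. It is therefore enough to treat the full family. Set
\[
  K=\frac{B_\nu}{\sigma_{\min}\sqrt{\lambda_0}},\qquad
  H=\log(2\ell N),\qquad \eps=(H/N)^{1/3},\qquad r=(H^7/N)^{1/6}.
\]
We may assume that $200Kr<1$, as the claim is otherwise trivial. Since
$H\ge1$, we have $\eps\le r^2$, and so $K^2\eps\le1/20$. Because
$\sigma_{\min}\le B_\nu$ and $\lambda_0\le1$, this gives
\begin{equation}\label{eq:small}
  \eps\le\lambda_0/20,\qquad B_\nu^2\eps\le\sigma_{\min}^2/20.
\end{equation}

\medskip\noindent
\emph{1. Sample covariances.}
Let $\mathcal E$ be the event that, in both samples and for all $j,k$, the
averages of $\Phi_k/B_\nu$ and $\Phi_j\Phi_k/B_\nu^2$ are within $\eps$ of
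their means. There are at most $4\ell^2$ such averages, each of at least
$\lambda_0N$ terms. Hoeffding's inequality, $N\eps^2=H/\eps$ and
\eqref{eq:small} yield
\[
  \Prob(\mathcal E^c)\le8\ell^2e^{-\lambda_0H/(2\eps)}
  \le8\ell^2e^{-2H}\le1/N.
\]
A covariance is a mean product minus a product of means. Hence, on
$\mathcal E$,
\begin{equation}\label{eq:cov}
  \max\bigl\{\|\widehat\Sigma_P-\Sigma_P\|_{\max},
             \|\widehat\Sigma_Q-\Sigma_Q\|_{\max}\bigr\}\le3B_\nu^2\eps,
  \qquad
  \widehat\Gamma_{kk}\ge\omega_k^2-3B_\nu^2\eps\ge\sigma_{\min}^2/2.
\end{equation}

\medskip\noindent
\emph{2. The statistic and its bootstrap law.}
Let $F$ be the distribution function of $T$, and let $F^*$ be that of $T^*$
given the data. Fix an outcome in $\mathcal E$ and regard its matrices
$\widehat\Sigma_P,\widehat\Sigma_Q$ as constants. We compare two fixed
laws: the unconditional law of $S$, and $\mathcal N(0,\widehat\Gamma)$.

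The first is the law of the sum of the $N$ independent centered vectors
$\sqrt{\Neff}\,(U_i-\mu_P)/m$ and $-\sqrt{\Neff}\,(V_j-\mu_Q)/m'$. Call
them $\xi_1,\dots,\xi_N$. The second is the law of a sum of independent
centered Gaussian vectors $\eta_1,\dots,\eta_N$, the first $m$ with
covariance $\Neff\widehat\Sigma_P/m^2$ and the rest with covariance
$\Neff\widehat\Sigma_Q/m'^2$.

Both $\Neff/m^2$ and $\Neff/m'^2$ are at most $1/(\lambda_0N)$, and the
sample variances are at most $B_\nu^2$. By \eqref{eq:small} and
\eqref{eq:cov}, the vectors $(\xi_i,-\xi_i)$ and $(\eta_i,-\eta_i)$
therefore satisfy the hypotheses of Proposition~\ref{prop:compare} with
\[
  d=2\ell,\qquad a=2B_\nu/\sqrt{\lambda_0N},\qquad
  \sigma=\sigma_{\min}/\sqrt2.
\]
Taking $y=(t\homega,t\homega)$ shows that, on $\mathcal E$,
\begin{equation}\label{eq:cdf}
  \sup_{t\in\Real}|F(t)-F^*(t)|\le\rho:=170Kr+2/N.
\end{equation}

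\medskip\noindent
\emph{3. The critical value.}
Fix $0<w<1$ and let $c^*(w)=\inf\{t:F^*(t)\ge w\}$. On $\mathcal E$ each
$S_k^*$ has positive conditional variance, so $F^*$ is continuous and
$F^*(c^*(w))=w$. By \eqref{eq:cdf}, $c^*(w)$ then belongs to the
deterministic set $I=\{t:|F(t)-w|\le\rho\}$. The nested unions
$\bigcup_{t\in I}\{T\le t\}$ and $\bigcup_{t\in I}\{T>t\}$ have
probabilities at most $w+\rho$ and $1-w+\rho$. Within $\mathcal E$, they
contain $\{T\le c^*(w)\}$ and its complement, respectively. Thus
\begin{equation}\label{eq:level}
  \bigl|\Prob\{T\le c^*(w)\}-w\bigr|\le\rho+1/N\le200Kr.
\end{equation}

Without changing their joint law with the data, we may generate the $B$
bootstrap maxima by applying $c^*$ to independent uniform variables on
$(0,1)$, independent of the data. As $c^*$ is nondecreasing, $\hc=c^*(W)$,
where $W$ is the $J$th smallest of these variables. Integrate
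\eqref{eq:level} against the law of $W$, whose mean is $J/(B+1)$, to get
\[
  \Bigl|\Prob\{T\le\hc\}-\frac J{B+1}\Bigr|\le200Kr.
\]
The theorem follows because $|J-(B+1)(1-\alpha)|\le1$.
\end{proof}

\subsection{Adding the translations: proof of Proposition~\ref{prop:compare}}
\label{app:compare}

\begin{proof}
Put $s=\eps\sigma/a$, and multiply the $k$th coordinate of every vector by
$s/\sqrt{\Var G_k}\le\eps/a$. The supremum to be bounded is unchanged.
Every $G_k$ now has standard deviation $s$, and every pair $(\xi_i,\eta_i)$
satisfies the hypotheses of Lemma~\ref{lem:swap}.

Take the $\eta_i$ independent of the $\xi_i$. Replace $\xi_i$ by $\eta_i$
for $i=1,\dots,N$ in turn, each time applying Lemma~\ref{lem:swap}
conditionally on the other summands. The translations total $N\tau=20H$, so
\begin{equation}\label{eq:chain}
  \E f(x+G+20H)\le\E f(x+\Xi)\le\E f(x+G-20H),\qquad x\in\Real^d.
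\end{equation}
If $x\le0$, then $f(x-H)\ge1-de^{-H}=1-1/N$. If some $x_k>0$, then
$f(x+H)\le e^{-H}\le1/N$. Consequently, for all $x$,
\begin{equation}\label{eq:sandwich}
  f(x+H)-1/N\le\mathbf 1\{x\le0\}\le f(x-H)+1/N.
\end{equation}

Fix $y$ and let $\Psi(t)=\E f(G-y+t)$, a decreasing function of $t$. By
\eqref{eq:chain} and \eqref{eq:sandwich}, both $\Prob(\Xi\le y)$ and
$\Prob(G\le y)$ lie in the interval
\[
  \bigl[\Psi(21H)-1/N,\ \Psi(-21H)+1/N\bigr].
\]
By \eqref{eq:rules} and Lemma~\ref{lem:slope},
$|\Psi'(t)|=\E h(G-y+t)\le\sqrt{2H}/s$. The length of the interval is
therefore at most
\[
  \frac{42\sqrt2\,H^{3/2}}s+\frac2N
  \le\frac{60\,a\sqrt N}\sigma\Bigl(\frac{H^7}N\Bigr)^{1/6}+\frac2N.
  \qedhere
\]
\end{proof}

\subsection{One replacement: proof of Lemma~\ref{lem:swap}}
\label{app:swap}

\begin{proof}
We show that the replacement changes $\E f(x+u)$ by at most
$16\eps^3h(x)$, and that the translation changes it by at least as much.

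\medskip\noindent
\emph{1. Derivatives.}
Put $h_k=fp_k$, so that $h=\sum_kh_k$. Write $D_z$ for the derivative in
direction $z$, and let $\av{z^n}=\sum_kp_kz_k^n$. By \eqref{eq:rules},
$D_zf=-f\av z$ and $D_z\av{z^n}=\av{z^{n+1}}-\av z\av{z^n}$. Hence
\[
  D_z^2f=f\bigl(2\av z^2-\av{z^2}\bigr),\qquad
  D_z^3f=-f\bigl(6\av z^3-6\av z\av{z^2}+\av{z^3}\bigr).
\]
Since $\sum_kp_k\le1$, H\"older's inequality gives
$|\av{z^n}|\le(\sum_kp_k|z_k|^3)^{n/3}$ for $n=1,2,3$. Thus
\begin{equation}\label{eq:third}
  |D_z^3f|\le13\sum_kh_k|z_k|^3.
\end{equation}
The function $\log h_k(x)=x_k-2\log(1+\sum_je^{x_j})$ is concave. Its
differential at $x$ is the linear form $L_k(z)=z_k-2\sum_jp_j(x)z_j$, whose
coefficients have absolute sum at most $3$ for every $x$. The mean value
theorem and concavity give, respectively, the two bounds
\begin{equation}\label{eq:stable}
  e^{-3\|z\|_\infty}h_k(x)\le h_k(x+z)\le e^{L_k(z)}h_k(x).
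\end{equation}

\medskip\noindent
\emph{2. The replacement.}
Fix $x$, and let $0\le t\le1$. We have $|L_k(u)|\le3\eps$, while $L_k(v)$
is centered normal with standard deviation at most $3\eps$. Using the
Cauchy--Schwarz inequality for $v$, and $\eps\le1/20$, we obtain
\[
  \E|u_k|^3e^{tL_k(u)}\le\eps^3e^{3\eps}\le2\eps^3,\qquad
  \E|v_k|^3e^{tL_k(v)}\le\bigl(15\eps^6e^{18\eps^2}\bigr)^{1/2}\le4\eps^3.
\]
Take expectations in Taylor's formula
\[
  f(x+z)=f(x)+D_zf(x)+\tfrac12D_z^2f(x)
  +\int_0^1\frac{(1-t)^2}2\,D_z^3f(x+tz)\,dt
\]
for $z=u$ and for $z=v$. The linear terms vanish. The quadratic terms
differ by at most
\[
  \tfrac12f(x)\bigl\{2(1-f(x))^2+(1-f(x))\bigr\}\cdot2\eps^3
  \le3\eps^3h(x).
\]
By \eqref{eq:third} and the upper bound in \eqref{eq:stable}, the two
remainders together contribute at most $\frac{13}6(2+4)\eps^3h(x)$.
Therefore
\begin{equation}\label{eq:replace}
  \bigl|\E f(x+u)-\E f(x+v)\bigr|\le16\eps^3h(x).
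\end{equation}

\medskip\noindent
\emph{3. The translation.}
For $|t|\le\tau$ we have $\|u+t\|_\infty\le\eps+\tau\le1/15$. The lower
bound in \eqref{eq:stable} then gives
\[
  -\frac d{dt}f(x+u+t)=h(x+u+t)\ge e^{-1/5}h(x)\ge\tfrac45h(x).
\]
So $f(x+u+t)$ decreases by at least $\frac45\tau h(x)=16\eps^3h(x)$ on each
of the intervals $[-\tau,0]$ and $[0,\tau]$. Together with
\eqref{eq:replace}, this shows that
\[
  \E f(x+u+\tau)\le\E f(x+v)\le\E f(x+u-\tau)
\]
for every $x$. The lemma is the right inequality at $x+\tau$ combined with
the left inequality at $x-\tau$.
\end{proof}

\subsection{Translating a Gaussian vector: proof of Lemma~\ref{lem:slope}}
\label{app:slope}

\begin{proof}
Evaluate $f$, $h$ and the $p_k$ at $x+G$. Gaussian integration by parts,
\eqref{eq:rules} and the bound $\Cov(G_j,G_k)\le s^2$ give
\[
  \E\sum_kG_kp_k
  =\E\Bigl[s^2\sum_kp_k-\sum_{j,k}\Cov(G_j,G_k)\,p_jp_k\Bigr]
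  \ge s^2\,\E\bigl[(1-f)-(1-f)^2\bigr]=s^2\,\E h.
\]
The $p_k$ are positive and sum to at most one, so
$\sum_kG_kp_k\le M:=\max\{0,G_1,\dots,G_d\}$. For $\theta>0$, Jensen's
inequality yields
\[
  e^{\theta\E M}\le1+\sum_k\E e^{\theta G_k}\le(d+1)e^{\theta^2s^2/2}.
\]
With $\theta=\sqrt{2\log(d+1)}/s$, we conclude that
$s^2\,\E h\le\E M\le s\sqrt{2\log(d+1)}$.
\end{proof}

\end{document}
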